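# Non-colocated Time-Reversal MUSIC: Worst-Case Stability of Null Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unstable the null spectrum of Time-Reversal Multiple Signal Classification (TR-MUSIC) can be at a scatterer position when no assumption is made on the Signal-to-Noise Ratio (SNR). The setup is single-frequency and non-colocated, with white complex Gaussian noise and a known number $M$ of point scatterers whose Green vectors are linearly independent. Constants in the upper bounds depend on $M$. Let $m,n\ge1$ be the dimensions of the receive and transmit noise subspaces, and let $d=\min\{m,n\}$. Ciuonzo and Salvo Rossi showed that the normalized standard deviation of the receive mode tends to $m^{-1/2}$ as the noise vanishes. We prove that its supremum over scattering coefficients and noise levels has order exactly $d^{1/6}m^{-1/2}$, for all array sizes and geometries. For $M\ge2$ this order is reached at arbitrarily high SNR. Finally, we construct a tapered null spectrum that has the same high-SNR law, does not use the noise level, and has normalized standard deviation $O(m^{-1/2})$ at every SNR.

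*Notation.* $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^\dagger$ are transpose, conjugate and adjoint, and $j$ is the imaginary unit. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^p}$ are the Euclidean (or operator), Frobenius and $p$th-moment norms. A standard Gaussian matrix has independent $\mathcal N_{\mathbb C}(0,1)$ entries. Positive constants $c,C$ may change from line to line. They depend only on $M$, on $p$, and on the taper when one is used.

## I. Introduction

Computational time reversal locates scatterers from the Multistatic Data Matrix (MDM), which records the field measured for every pair of transmit (Tx) and receive (Rx) elements. TR-MUSIC [1], [2] projects the Green vector of a probed point onto the noise subspace of this matrix. The squared norm of the projection is the *null spectrum*. Without noise it vanishes at the scatterers, under both the Born Approximated (BA) and the Foldy-Lax (FL) model.

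With noise, the depth of each null is random. Its stability is measured by the Normalized Standard Deviation (NSD), as in direction finding [3]. Ciuonzo and Salvo Rossi [4] showed that, for a fixed scene and vanishing noise, the Rx and Tx null spectra are scaled chi-square variables. Their NSDs are then the inverse square roots of the noise-subspace dimensions. Neither the scene nor the noise level appears in these formulas, so one may ask whether they hold uniformly, at least up to a constant.

Random matrix theory gives partial information. Singular vectors undergo a phase transition at a critical signal strength [5]. For comparable dimensions, Ding [6], following [7], bounded the absolute error of their overlaps with high probability, losing a small power of the dimension. Gaussian limits are known for separated supercritical signals [8] and for strong signals [9]. Inside the critical window, non-degenerate limits on the scale $(\text{dimension})^{-1/3}$ are known for Hermitian ensembles [10], [11]. The exponent $1/3$ is thus familiar. These results do not give the worst-case NSD, however. That requires moment bounds *relative* to a null which may be arbitrarily deep, for Green vectors that mix weak, critical and strong singular directions, and for arrays of unrelated sizes.

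In this paper we prove such bounds and show that their worst-case order is attained in every geometry. The uniform version of the Rx and Tx formulas of [4] loses exactly the sixth root of the smaller noise-subspace dimension. We also show that the loss comes from the hard split between signal and noise subspaces, since a taper removes it. The proofs use the linearization of [6], [7], loop-equation moment estimates in the style of [12], and Pleijel's contour formula [13].

Sec. II sets up the model and recalls two tail bounds. Sec. III gives the results, and Sec. IV constructs the worst-case scenes. Sec. V concludes. The remaining proofs are in the supplementary material.

## II. System Model

There are $M$ scatterers with positions $\mathbf x_k$ and coefficients $\tau_k\ne0$, observed by $N_T$ transmitters and $N_R$ receivers. The measured MDM is
$$\mathbf K_n=\mathbf K+\mathbf W,\qquad \mathbf K=\mathbf G_r\mathbf M\mathbf G_t^T,$$
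where $\mathbf W/\sigma_w$ is standard Gaussian. The columns of $\mathbf G_r$ and $\mathbf G_t$ are the Green vectors $\mathbf g_r(\mathbf x_k)$ and $\mathbf g_t(\mathbf x_k)$. Both matrices are assumed to have rank $M$. The scattering matrix is
$$\mathbf M=(\mathbf I-\mathrm{diag}(\boldsymbol\tau)\mathbf S)^{-1}\mathrm{diag}(\boldsymbol\tau),$$
assumed to exist. For BA, $\mathbf S=\mathbf 0$. For FL, $\mathbf S$ contains the Green function between distinct scatterers and has zero diagonal.

As in [4], $\mathrm{SNR}=\|\mathbf K\|_F^2/(\sigma_w^2N_TN_R)$. We assume $M<\min\{N_R,N_T\}$ and put
$$m=N_R-M,\quad n=N_T-M,\quad d=\min\{m,n\},\quad N=m+n,\quad\gamma=\sqrt{mn}.$$

### A. TR-MUSIC Spatial Spectrum

Let $\tilde s_1\ge\tilde s_2\ge\cdots$ be the singular values of $\mathbf K_n$, padded with zeros, with singular vectors $\tilde{\mathbf u}_i,\tilde{\mathbf v}_i$. Let $\bar{\mathbf g}_r,\bar{\mathbf g}_t$ be the normalized Green vectors. The Rx, Tx and generalized null spectra are
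$$\mathcal P_r(\mathbf x)=\sum_{i>M}|\tilde{\mathbf u}_i^\dagger\bar{\mathbf g}_r(\mathbf x)|^2,\qquad
\mathcal P_t(\mathbf x)=\sum_{i>M}|\tilde{\mathbf v}_i^\dagger\bar{\mathbf g}_t^*(\mathbf x)|^2,\qquad
\mathcal P_{tr}=\mathcal P_r+\mathcal P_t .$$
For any such spectrum, $\mathrm{NSD}_k(\mathcal P)=\sqrt{\mathrm{var}\,\mathcal P(\mathbf x_k)}\,/\,\mathbb E\mathcal P(\mathbf x_k)$. The high-SNR values in [4] are $m^{-1/2}$ for $\mathcal P_r$ and $n^{-1/2}$ for $\mathcal P_t$.

### B. Review of Results on Gaussian Matrices

Let $Z$ be $k_1\times k_2$ standard Gaussian. For $s\ge0$, with probability at least $1-2e^{-s^2}$,
$$\|Z^\dagger Z-k_1I\|\le C\big[\sqrt{k_1}(\sqrt{k_2}+s)+(\sqrt{k_2}+s)^2\big].\tag{1}$$
This is [14, Thm. 4.6.1], applied to $\sqrt2[\Re Z\ \ \Im Z]$. If $k_1\ge k_2$ and $0<t\le k_2^{2/3}$, then [15, Thm. 2] gives
$$\Pr\big\{\|Z\|^2\ge(\sqrt{k_1}+\sqrt{k_2})^2+t\,k_1^{1/2}k_2^{-1/6}\big\}\le Ce^{-ct^{3/2}}.\tag{2}$$

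## III. Null-Spectrum Analysis

First, we give a bound valid at every SNR. Let $s_1,\dots,s_M$ be the nonzero singular values of $\mathbf K/\sigma_w$. The critical value is $\sqrt\gamma$, and we measure the distance from it by
$$\epsilon=\max\Big\{d^{-1/3},\ \min_l\frac{|s_l-\sqrt\gamma|}{s_l+\sqrt\gamma}\Big\}.$$
The typical null depth is expressed through the overlap formula of [5]:
$$\psi(a)=\begin{cases}1,&0\le a\le\gamma,\\[2pt]\dfrac{m(a+n)}{a(a+m)},&a>\gamma,\end{cases}\qquad
\bar\mu=\bar{\mathbf g}_r(\mathbf x_k)^\dagger\,\psi(\mathbf K\mathbf K^\dagger/\sigma_w^2)\,\bar{\mathbf g}_r(\mathbf x_k).$$

**Theorem 1.** *For every scene of Sec. II, every $\sigma_w>0$ and every finite $p\ge1$,*
$$\|\mathcal P_r(\mathbf x_k)/\bar\mu-1\|_{L^p}\le C(m\epsilon)^{-1/2}.\tag{3}$$
*Moreover,*
$$\mathrm{NSD}_k(\mathcal P_r)\le\frac C{\sqrt{m\epsilon}},\qquad\mathrm{NSD}_k(\mathcal P_t)\le\frac C{\sqrt{n\epsilon}},\qquad\mathrm{NSD}_k(\mathcal P_{tr})\le\frac C{\sqrt{d\epsilon}}.\tag{4}$$

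Thus the Rx and Tx rates of [4] remain upper bounds, up to a constant, whenever no singular value is close to $\sqrt\gamma$. Without that condition, (4) gives the rates
$$\delta_r=d^{1/6}m^{-1/2},\qquad\delta_t=d^{1/6}n^{-1/2},\qquad\max\{\delta_r,\delta_t\}=d^{-1/3}.$$

Secondly, we show that these rates cannot be improved. Let $\Pi_r$ project onto the orthogonal complement of $\{\mathbf g_r(\mathbf x_l)\}_{l\ne k}$, and $\Pi_t$ onto that of $\{\mathbf g_t^*(\mathbf x_l)\}_{l\ne k}$. Put $\omega_r=\|\Pi_r\bar{\mathbf g}_r(\mathbf x_k)\|^2$ and $\omega_t=\|\Pi_t\bar{\mathbf g}_t^*(\mathbf x_k)\|^2$. Both are positive.

**Theorem 2.** *Fix the arrays, the scatterer positions, the index $k$, and either scattering model. With suprema taken over $\boldsymbol\tau$ and $\sigma_w$, and with an absolute constant $c$,*
$$c\,\delta_r\le\sup\mathrm{NSD}_k(\mathcal P_r)\le C\delta_r,\qquad c\,\delta_t\le\sup\mathrm{NSD}_k(\mathcal P_t)\le C\delta_t,$$
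$$c\,\frac{\omega_r\delta_r+\omega_t\delta_t}{\omega_r+\omega_t}\le\sup\mathrm{NSD}_k(\mathcal P_{tr})\le Cd^{-1/3}.$$
*If $M\ge2$, the same bounds hold when the SNR is required to exceed any prescribed value.*

For equal arrays, the worst case has order $m^{-1/3}$ in all three modes. The generalized bounds also match whenever $\omega_r$ and $\omega_t$ are comparable. For one scatterer, for example, the high-SNR generalized NSD is $(m+n)^{-1/2}$, while its worst case has order $d^{-1/3}$. Enlarging only the larger array sends the former to zero and leaves the order of the latter unchanged.

Finally, we remove the loss. Fix a smooth nonincreasing function $\varphi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define the *tapered* null spectrum
$$\mathcal Q_r(\mathbf x)=\mathcal P_r(\mathbf x)+\sum_{i\le M}\varphi\Big(\frac N\gamma\Big[\frac{\tilde s_i^2}{\tilde s_{M+1}^2}-1\Big]\Big)\,|\tilde{\mathbf u}_i^\dagger\bar{\mathbf g}_r(\mathbf x)|^2,$$
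and define $\mathcal Q_t$ likewise. Eigenvalue-dependent weights are familiar in direction finding, for instance as a way to obtain consistency [16]. Here their purpose is stability.

**Theorem 3.** *For every scene of Sec. II and every $\sigma_w>0$,*
$$\mathrm{NSD}_k(\mathcal Q_r)\le Cm^{-1/2},\qquad\mathrm{NSD}_k(\mathcal Q_t)\le Cn^{-1/2},\qquad\mathrm{NSD}_k(\mathcal Q_r+\mathcal Q_t)\le Cd^{-1/2}.$$
*The taper increases the mean of each spectrum at $\mathbf x_k$ by at most a factor $C$. For a fixed scene and $\sigma_w\to0$, the tapered and ordinary spectra coincide at all $\mathbf x$ with probability tending to one, and $\mathrm{NSD}_k(\mathcal Q_r)\to m^{-1/2}$.*

## IV. Worst-Case Scenes

The upper bounds in Theorem 2 follow from Theorem 1. For the lower bounds we use the following rank-one statement, proved in Part F of the supplement.

**Proposition 1.** *Let $\mathcal P_r'$ and $\mathcal P_t'$ be the null spectra, with $M=1$ and probing vector $e_1$, of the $(m+1)\times(n+1)$ matrix $\theta e_1e_1^T+Z$, where $Z$ is standard Gaussian. For any $\omega_r,\omega_t\ge0$ there is $\theta>0$ such that*
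$$\mathrm{var}(\omega_r\mathcal P_r'+\omega_t\mathcal P_t')\ge c\,(\omega_r\delta_r+\omega_t\delta_t)^2,$$
*with an absolute constant $c$.*

Since $\mathcal P_r',\mathcal P_t'\le1$, this proves Theorem 2 for $M=1$.

For $M\ge2$, we place one weak scatterer among fixed ones. Fix coefficients $\tau_l$, $l\ne k$, that form a valid scene by themselves, with MDM $\mathbf K'$. Set $\tau_k=\sigma_w\tau'$ and let $\sigma_w\to0$, keeping $\mathbf W/\sigma_w$ fixed. The SNR then tends to infinity.

The matrix $\mathbf M$ is analytic in $\tau_k$ near zero, and its $k$th column is $O(\tau_k)$. The identity $\mathbf M=\mathrm{diag}(\boldsymbol\tau)(\mathbf I+\mathbf S\mathbf M)$ then gives $\mathbf M_{kk}=\tau_k+O(\tau_k^2)$. Hence $\mathbf K_n/\sigma_w=\mathbf K'/\sigma_w+O(1)$, and
$$\Pi_r\mathbf K_n\Pi_t/\sigma_w\ \longrightarrow\ \tau'\,\Pi_r\mathbf g_r(\mathbf x_k)\mathbf g_t(\mathbf x_k)^T\Pi_t+\Pi_r(\mathbf W/\sigma_w)\Pi_t .$$
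In suitable bases the limit is the matrix of Proposition 1, and $\tau'$ can be chosen to produce any $\theta>0$.

Write $\mathbf K_n/\sigma_w$ in blocks along the singular subspaces of $\mathbf K'$ and their complements. The leading block, of size $M-1$, has inverse $O(\sigma_w)$. Unitary factors $\mathbf I+O(\sigma_w)$ on both sides therefore reduce the off-diagonal blocks to $O(\sigma_w)$, while changing the trailing block by $O(\sigma_w)$. The top singular value of the limiting trailing block is almost surely simple, so the noise projectors converge to those of that block. Thus
$$\mathcal P_r(\mathbf x_k)\to\omega_r\mathcal P_r',\qquad\mathcal P_t(\mathbf x_k)\to\omega_t\mathcal P_t'\qquad\text{almost surely}.$$
Means and variances converge by boundedness. Proposition 1, with weights $(\omega_r,0)$, $(0,\omega_t)$ and $(\omega_r,\omega_t)$, completes the proof of Theorem 2. ∎

## V. Conclusions

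For a fixed number of scatterers, the Rx and Tx stability formulas of [4] extend to all scenes and noise levels at the cost of a factor of order $d^{1/6}$. This factor is necessary in every geometry, and for $M\ge2$ no SNR threshold avoids it. Tapering the subspace split removes it and preserves the high-SNR law. We have not computed the constants, so the results describe scaling with array size. The dependence on $M$, and the effect of the taper on localization error, remain open.

## Supplementary Material

We treat the Rx mode. The Tx mode follows by taking adjoints. By unitary invariance we may write
$$Y=\frac{\mathbf K_n}{\sigma_w}=\begin{pmatrix}A&B_1\\B_2&D\end{pmatrix},\qquad A=\Sigma+W_0,\qquad\Sigma=\mathrm{diag}(s_1,\dots,s_M),$$
where $W_0,B_1,B_2,D$ are independent standard Gaussian and $D$ is $m\times n$. The probing vector is an arbitrary unit vector $g\in\mathbb C^M$, padded with zeros as needed. Its null spectra are denoted by $\mathcal P$ and $\mathcal Q$.

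Let $\lambda_1\ge\dots\ge\lambda_{N_R}$ be the eigenvalues of $YY^\dagger$, and let $\nu_1\ge\dots\ge\nu_d$ be the nonzero eigenvalues of $DD^\dagger$. Let $a_l$ be the eigenvalues of $AA^\dagger$, and $q_l$ the squared moduli of the coordinates of $g$ in its eigenbasis. Put
$$\mu=\sum_lq_l\psi(a_l),\qquad\delta=(m\epsilon)^{-1/2},\qquad\lambda_\pm=N\pm2\gamma,\qquad\eta_*=\gamma d^{-2/3}.$$
We often use $2\gamma\le N$ and $N/2\le\gamma^2/d=\gamma^{1/2}\eta_*^{3/2}\le N$. A random variable is *tame* if each of its $L^p$ norms is bounded by a constant depending only on $p$ and $M$.

### A. Deterministic Estimates

For $z\notin[\lambda_-,\lambda_+]$, define $w$ by
$$z=N+w+\gamma^2/w=(w+m)(w+n)/w,\qquad|w|>\gamma.$$
Write $T_0=\gamma^2/w$, $\kappa=|z-\lambda_+|$ and $\eta=|\Im z|$. From $z-\lambda_+=(w-\gamma)^2/w$ and $\Im z=(1-\gamma^2/|w|^2)\Im w$ we obtain
$$|w-\gamma|=\sqrt{\kappa|w|},\qquad\frac\kappa4\le|w|\le\kappa+3\gamma,\qquad|\Im w|\ge\max\Big\{\eta,\frac{\eta|w-\gamma|}{2\kappa}\Big\}.\tag{5}$$
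Consequently,
$$|\Im T_0|\le|T_0-\gamma|\le\min\{\sqrt{\gamma\kappa},2\gamma\},\qquad|w-T_0|\le2|w-\gamma|\le\frac{4\kappa}\eta|\Im w|.\tag{6}$$

If $\Re z\le\lambda_+$, then for all $a\ge0$,
$$|w-a|\ge(|w|+a)\sqrt{\kappa/(8|w|)}.\tag{7}$$
Indeed, write $w=\gamma e^{2(s+j\vartheta)}$, so that $z-\lambda_+=4\gamma\sinh^2(s+j\vartheta)$. A nonpositive real part forces $\kappa\le8\gamma\cosh^2s\,\sin^2\vartheta\le8|w|\sin^2\vartheta$. Also $|w-a|\ge(|w|+a)|\sin\vartheta|$.

The function $\psi$ satisfies
$$\psi(a)\ge\frac m{a+m},\qquad0\le-\frac{\psi'(a)}{\psi(a)}\le\frac2{a+m}\quad(a\ne\gamma),\tag{8}$$
$$\frac{n+a}{(\gamma+a)^2}\le\frac{2\psi(a)}{\sqrt{md}},\qquad\frac{\gamma^2a}{(a+m)(\gamma+a)^2}\le\sqrt{\frac dm}\,\psi(a).\tag{9}$$
For (8), use $-\psi'/\psi=\frac n{a(a+n)}+\frac1{a+m}$ when $a>\gamma$. For (9), let $b=\max\{a,\gamma\}$. The left sides are at most $\psi(a)(\frac1m+\frac1b)$ and $\psi(a)\frac n{b+n}$, respectively.

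### B. The Noise Block

Let $T(z)=\sum_i\nu_i/(z-\nu_i)$ and $\Delta=T-T_0$.

**Lemma 1.** *For nonreal $z$, $\ \|\Delta\|_{L^p}\le C|z|\,\kappa^{1/2}\eta^{-3/2}$.*

*Proof.* The unordered $\nu_i$ have density proportional to $\prod_{i<l}(\nu_i-\nu_l)^2\prod_i\nu_i^{|m-n|}e^{-\nu_i}$. Integrate by parts with $f(\nu)=\nu/(z-\nu)$, which vanishes at zero. With $S=\sum_i(z-\nu_i)^{-1}=(T+d)/z$, this gives, for smooth $\Phi$ bounded together with its gradient,
$$\mathbb E\big[(zS^2+|m-n|S-T)\Phi\big]=-\mathbb E\sum_if(\nu_i)\,\partial_i\Phi .$$
Moreover,
$$z(zS^2+|m-n|S-T)=(T+m)(T+n)-zT=(T-w)\Delta.$$
For even $p$, choose $\Phi=|\Delta|^{p-2}\Delta^*/(T-w)$.

The numbers $\Im T$ and $\Im w$ have opposite signs, so $|T-w|\ge|\Im T|+|\Im w|$. By (6), $|\Delta|/|T-w|\le1+4\kappa/\eta$. Therefore
$$|\partial_i\Phi|\le(p+4\kappa/\eta)\,|f'(\nu_i)|\,|\Delta|^{p-2}/|T-w|.$$
Since $\sum_i|f(\nu_i)f'(\nu_i)|\le|z||\Im T|/\eta^2$, we get
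$$\mathbb E|\Delta|^p\le(p+4\kappa/\eta)\,|z|^2\eta^{-2}\,\mathbb E|\Delta|^{p-2}.$$
Hölder's inequality finishes the proof. ∎

**Lemma 2.** *There is a tame $L_1$ such that $\nu_1\le\lambda_++L_1\eta_*$, $\ |\lambda_{M+1}-\lambda_+|\le L_1\eta_*$, and all $\nu_i$ and all nonzero $\lambda_i$ are at least $\lambda_+-L_1\gamma$.*

*Proof.* By symmetry assume $m\ge n$, and let $Z=[B_2\ D]$. Then $Y^\dagger Y\succeq Z^\dagger Z$, the matrix $D^\dagger D$ is a principal submatrix of $Z^\dagger Z$, and $\lambda_{M+1}\le\|Z\|^2$. By (1), $\|Z^\dagger Z-\lambda_+I\|/\gamma$ is tame. This proves the last claim, and the first two with $\gamma$ in place of $\eta_*$.

For every $t\ge1$, either $t\eta_*\ge\sqrt t\,\gamma$ or $\sqrt t\le d^{2/3}$. It therefore suffices to bound the probability of a deviation $t\eta_*$ by $Ct^{-p}$ for $C\le t\le d^{2/3}$. Upper deviations are covered by (2), because $(\sqrt m+\sqrt{n+M})^2\le\lambda_++2M\eta_*$.

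For the lower deviation put $y=t\eta_*\le\gamma$. Let $I(y)=|\Im T(\lambda_++jy)|$, and define $I_0$ from $T_0$ in the same way. By (5) and (6), $\sqrt{\gamma y}/16\le I_0(y)\le\sqrt{\gamma y}$. Hence, for a small absolute $b\in(0,1)$,
$$I_0(by)-2bI_0(y)\ge c\sqrt{\gamma y}.$$
By Lemma 1, replacing $I_0$ by $I$ causes an error with $L^p$ norm at most $CN/y\le Ct^{-3/2}\sqrt{\gamma y}$.

In $I(by)-2bI(y)$, an eigenvalue with $|\nu_i-\lambda_+|\ge y$ contributes a nonpositive amount. Every other eigenvalue contributes at most $3N/(by)$. So, with probability at least $1-Ct^{-p}$, at least $ct^{3/2}\ge M+1$ of the $\nu_i$ exceed $\lambda_+-y$. Interlacing gives $\lambda_{M+1}\ge\nu_{M+1}$. ∎

### C. The Resolvent

Let $\Omega$ be the spectral measure of $YY^\dagger$ at $g$, and let $G(z)=\int(z-x)^{-1}\Omega(\mathrm dx)$. The upper left block of the inverse of
$$\begin{pmatrix}zI&-\sqrt z\,Y\\-\sqrt z\,Y^\dagger&zI\end{pmatrix}$$
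is $(z-YY^\dagger)^{-1}$, and that inverse has norm at most $2/\eta$. Let $F$ be the Schur complement on the $2M$ signal coordinates. Then $G=g^\dagger F^{-1}g$ and $\|F^{-1}\|\le2/\eta$.

With $R=(z-DD^\dagger)^{-1}$ and $R'=(z-D^\dagger D)^{-1}$, we have $F=F_0-E$, where
$$F_0=\begin{pmatrix}(w+m)I&-\sqrt zA\\-\sqrt zA^\dagger&(w+n)I\end{pmatrix},\qquad
E=\begin{pmatrix}zB_1R'B_1^\dagger-(n+T_0)I&\sqrt zB_1D^\dagger RB_2\\\sqrt zB_2^\dagger RDB_1^\dagger&zB_2^\dagger RB_2-(m+T_0)I\end{pmatrix}.$$
In the singular bases of $A$, the matrix $F_0^{-1}$ splits into the blocks
$$\frac1{z(w-a_l)}\begin{pmatrix}w+n&\sqrt{za_l}\\\sqrt{za_l}&w+m\end{pmatrix}.\tag{10}$$
Hence
$$G_0:=g^\dagger F_0^{-1}g=\sum_l\frac{q_l}{a_l+m}\Big(\frac{a_l}{w-a_l}+\frac m{w+m}\Big).\tag{11}$$

The map $z\mapsto w$ preserves the upper half-plane, and $w\sim z$ at infinity. So $G_0$ is the transform of a probability measure $\Omega_0$. Outside $[\lambda_-,\lambda_+]$, this measure consists of an atom at $0$ if $m>n$, and an atom at $N+a_l+\gamma^2/a_l$ for each $a_l>\gamma$. The latter has mass $q_l(1-\psi(a_l))$. Thus $\Omega_0((-\infty,\lambda_+])=\mu$.

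The identity $F^{-1}-F_0^{-1}=F_0^{-1}(E+EF^{-1}E)F_0^{-1}$ and (10) give
$$|G-G_0|\le\|E\|\,(1+\|E\|\|F^{-1}\|)\,\Lambda,\qquad\Lambda=\sum_lq_l\frac{|w+n|^2+|z|a_l}{|z|^2|w-a_l|^2}.\tag{12}$$
To bound $E$ simultaneously in $z$, define
$$e(\kappa)=\sqrt N\Big(1+\frac\gamma\kappa\Big)^{1/4}+\frac N\kappa,\qquad h(\kappa)=\min_{y\in\{\eta_*,\,\gamma\epsilon^2,\,\gamma,\,N\}}\max\Big\{\frac\kappa y,\frac y\kappa\Big\}^{1/8}.$$
For $\kappa\ge\eta_*$ we have $e(\kappa)\le C\sqrt N(|w|/\kappa)^{1/4}$.

**Lemma 3.** *There is a tame $L_2$ such that $\|E(z)\|\le L_2(\kappa/r)^4e(\kappa)h(\kappa)$ whenever $r\le\kappa/2$ and the closed disc with center $z$ and radius $r$ avoids $0$, $[\lambda_-,\lambda_+]$ and all $\nu_i$.*

*Proof.* For nonreal $z$, the conditional mean of $E$ given $D$ is $\Delta I$. Let $H=\sum_i\nu_i/|z-\nu_i|^2=|\Im T|/\eta$. Then $\|\sqrt zD^\dagger R\|_F^2=|z|H$. Since $|z|^2\le4|z-\nu|^2+2|z|\nu$ for $\nu\ge0$, both $\|zR\|_F^2$ and $\|zR'\|_F^2$ are at most $4N+2|z|H$.

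A centered Gaussian quadratic form has $L^p$ norm at most $C$ times the Frobenius norm of its matrix. Also $\sqrt{|z|H}\le\sqrt{|z||\Im T_0|/\eta}+|z|/\eta+|\Delta|$. Lemma 1, (6) and $|z|\le2N+\kappa$ now yield
$$\big\|\,\|E(z)\|\,\big\|_{L^p}\le C(\kappa/\eta)^2e(\kappa).$$
Since $\int_0^\infty\mathrm d\kappa/(\kappa h(\kappa))\le C$, Minkowski's inequality shows that
$$\Xi=\int_{\mathbb C}\frac{\|E(z)\|\,\eta^2}{e(\kappa)h(\kappa)\kappa^4}\,\mathrm d^2z$$
is tame.

On a disc as in the statement, $E$ is analytic, so $\log\|E\|$ is subharmonic. The average of $\log\eta$ over any disc of radius $r$ is at least $\log(cr)$. By Jensen's inequality, $\|E(z)\|\le Cr^{-4}\int_{\rm disc}\|E\|\eta^2$. The functions $\kappa,e,h$ vary by bounded factors on the disc, so $L_2=C\Xi$ works. ∎

### D. Proof of (3)

Let $L=\max\{L_0,L_1,L_2,\|W_0\|_F\}$, where $L_0\ge4$ is a large constant. Write $X\lesssim X'$ for $X\le L^CX'$. Put
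$$\eta_0=L^2\eta_*,\qquad\rho=L^2\gamma,\qquad z_0=\lambda_++j\eta_0.$$

*The contour.* Let $\mathcal R$ be the rectangle $[\lambda_+-\rho,\lambda_+]+j[-\rho,\rho]$, and let $\mathcal B=\{|z|\le N/8\}$. Set $\mathcal O=\mathcal R\cup\mathcal B$ if $m>n$ or if the two sets meet, and $\mathcal O=\mathcal R$ otherwise. All the mass of $\Omega$ and $\Omega_0$ to the left of $\lambda_+$ lies inside $\mathcal O$. Let $\Gamma$ be the positively oriented boundary of $\mathcal O$ with the segment from $z_0^*$ to $z_0$ removed.

On $\Gamma$ we have $\Re z\le\lambda_+$, $|z|\ge N/8$ and $\kappa\ge\eta_0$. Also $|z|\ge\kappa/17$, and $z$ is at distance at least $\kappa/2$ from $[\lambda_+-L\gamma,\infty)$. So Lemma 3 applies with $r=\kappa/20$. Since $|w|+N\le C|z|$, (7) and (10) give $\|F_0^{-1}\|\le C/\sqrt{\kappa|w|}$. Using $h(\kappa)\le(\kappa/\eta_*)^{1/8}$, we obtain
$$\|E\|\|F_0^{-1}\|\le CL(\eta_*/\kappa)^{5/8}\le CL^{-1/4}\le\tfrac12.\tag{13}$$
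Hence $|G-G_0|\le2\|E\|\Lambda$ on $\Gamma$.

*The rectangle.* On $\Gamma\cap\partial\mathcal R$, put $u=\kappa/\gamma$, so that $\sqrt u\ge Ld^{-1/3}$. Each $\sqrt{a_l}$ is within $L$ of a singular value of $\Sigma$, and $s\mapsto|s-\sqrt\gamma|/(s+\sqrt\gamma)$ is $2/\sqrt\gamma$-Lipschitz. Therefore
$$\epsilon\le3\sqrt u+|a_l-\gamma|/(a_l+\gamma).$$
By (5) and (7), $|a_l-\gamma|\le4|w-a_l|$ and $(\gamma+a_l)\sqrt u\lesssim|w-a_l|$. Thus
$$(\gamma+a_l)^2(\epsilon^2+u)\lesssim|w-a_l|^2.\tag{14}$$
Moreover $|w+n|^2\lesssim nN$. With (9) and $\gamma^2\le Nd$, this gives
$$\Lambda\lesssim\frac{\mu}{\gamma\sqrt{mN}\,(\epsilon^2+u)},\qquad|G-G_0|\lesssim\frac\mu{\gamma\sqrt m}\cdot\frac{h(\kappa)\,u^{-1/4}}{\epsilon^2+u}.\tag{15}$$

On the right side of $\mathcal R$, let $x=u/\epsilon^2$ and use $h\le\max\{x,1/x\}^{1/8}$. Then
$$\kappa|G-G_0|\lesssim\mu\delta\min\{x,1/x\}^{1/8},\tag{16}$$
so this side contributes $\lesssim\mu\delta$ to $\int_\Gamma|G-G_0||\mathrm dz|$. On the other sides, $u\ge1$ and $h\lesssim1$, so their contribution is $\lesssim\mu/\sqrt m$.

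*The circle.* On $\Gamma\cap\partial\mathcal B$, both $\kappa$ and $|w|$ are comparable to $N$. Hence $\|E\|\lesssim\sqrt N$ and, by (7) and (8), $\Lambda\le C\mu/(Nm)$. The contribution is $\lesssim\mu\sqrt N/m$. The circle is used only if $m>n$ or $\rho\ge7N/8$, and in either case $N\lesssim m$. Altogether,
$$\int_\Gamma|G-G_0||\mathrm dz|\lesssim\mu\delta,\qquad\int_{\Gamma\cap\{\Re z<\lambda_+\}}|G-G_0||\mathrm dz|\lesssim\frac\mu{\sqrt m}.\tag{17}$$

*Mass near the edge.* Let $z=\lambda_++j\kappa$ with $\eta_0\le\kappa\le\rho$. Then $\Re w>0$, so $|w+m|^2\ge mN$. Also $\kappa\,\Im w\lesssim\gamma^2u^{3/2}$. From (8), (9), (11), (14) and $n/N\le\sqrt{d/m}$,
$$\kappa|\Im G_0|\lesssim\mu\sqrt{d/m}\;\frac{u^{3/2}}{\epsilon^2+u}.$$
Combining this with (16) and $d\epsilon^3\ge1$, we get
$$\eta_0\big(|\Im G(z_0)|+|\Im G_0(z_0)|\big)\lesssim\mu\delta,\qquad\rho\,|\Im G(\lambda_++j\rho)|\lesssim\mu\sqrt{d/m}.\tag{18}$$

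*Inversion.* Following [13], set
$$J(x)=\frac1{2\pi j}\int_\Gamma\frac{\mathrm dz}{z-x}+\frac{\eta_0}\pi\Re\frac1{z_0-x}.$$
For $x\ne\lambda_+$ in the support of $\Omega$ or $\Omega_0$, and $y=\eta_0/(\lambda_+-x)$, Cauchy's formula gives
$$J(x)=1_{\{x<\lambda_+\}}-\frac1\pi\Big(\arctan y-\frac y{1+y^2}\Big).$$
Thus $|J(x)-1_{\{x\le\lambda_+\}}|\le C\eta_0^2/|z_0-x|^2$ on both supports. By Lemma 2, the indicators $1_{\{i>M\}}$ and $1_{\{\lambda_i\le\lambda_+\}}$ can differ only if $|\lambda_i-\lambda_+|\le\eta_0$. Hence
$$\Big|\mathcal P-\int J\,\mathrm d\Omega\Big|\le C\eta_0|\Im G(z_0)|,\qquad\Big|\mu-\int J\,\mathrm d\Omega_0\Big|\le C\eta_0|\Im G_0(z_0)|.$$
By (16)–(18),
$$|\mathcal P-\mu|\lesssim\mu\delta,\qquad|\tilde{\mathbf u}_{M+1}^\dagger g|^2\le2\eta_0|\Im G(z_0)|\lesssim\mu\delta.\tag{19}$$

*Replacing $A$ by $\Sigma$.* Let $f$ be continuous, be $C^1$ except at $\gamma$, and satisfy (8) with a constant $b\ge1$ in place of $2$. For $x>y$ we have $f(x)/f(y)\ge((y+m)/(x+m))^b$. Hence
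$$\sqrt x\;\frac{f(y)-f(x)}{x-y}\le\frac{bf(y)}{\sqrt{x+m}}\le b\sqrt{\frac{f(x)f(y)}m}.$$
In the singular bases of $A$, the derivative of $g^\dagger f(AA^\dagger)g$ in direction $X$ is
$$\sum_{i,l}g_i^*g_l\,f[a_i,a_l]\,\big(\sqrt{a_l}X_{il}+\sqrt{a_i}X_{li}^*\big),$$
where $f[\cdot,\cdot]$ is the divided difference. By Cauchy–Schwarz, its modulus is at most $2bm^{-1/2}\|X\|_F\,g^\dagger f(AA^\dagger)g$. Along the segment from $\Sigma$ to $A$, the eigenvalue $\gamma$ almost surely occurs only finitely often. Integrating along it,
$$\Big|\log\frac{g^\dagger f(AA^\dagger)g}{g^\dagger f(\Sigma^2)g}\Big|\le\frac{2b\|W_0\|_F}{\sqrt m}.\tag{20}$$
Both $L$ and $e^{C\|W_0\|_F}$ are tame, so (19) and (20) with $f=\psi$ prove (3). ∎

### E. Proof of (4)

We show that
$$\mathbb E\mathcal P\ge c\bar\mu.\tag{21}$$
With (3), this gives the Rx and Tx bounds. The generalized bound follows because the NSD of a sum of two nonnegative variables is at most the larger of their NSDs.

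Since $\delta\le m^{-1/3}$, (3) already implies (21) for large $m$. So assume $m\le C$. Let $P$ be the noise projector of $YY^\dagger$. Invariance under diagonal phases shows that $\mathbb EP$ is diagonal, with entries $p_i$. It suffices to prove $p_i\ge c\psi(a)$ for $i\le M$, where $a=s_i^2$. As $\psi(a)\le\min\{1,m(a+n)/a^2\}$, this follows from the two bounds
$$p_i\ge\frac c{a+\sqrt n},\qquad p_i\ge\frac{cn}{(a+\sqrt n)^2}.\tag{22}$$

For the first, choose $l$ with $p_l\ge m/N_R\ge1/(M+1)$. Set $s_l=0$ if $l>M$. If $l\le M$, then (3) gives $p_l\le C\psi(s_l^2)$, so $s_l^2\le C\sqrt n$. We may assume $p_i\le p_l/2$.

Rotate rows $i$ and $l$ of $\mathbb EY$ by an angle $\vartheta$. Then $\mathbb EP_{il}=\pm(p_l-p_i)\sin\vartheta\cos\vartheta$, and the Fisher information for $\vartheta$ is $2(a+s_l^2)$. The Cramér–Rao inequality at $\vartheta=0$ and $|P_{il}|^2\le P_{ii}$ give $(p_l-p_i)^2\le2(a+s_l^2)p_i$. This proves the first bound, which implies the second when $n$ is bounded.

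For large $n$, let $y$ be row $i$ of $Y$, and let $Z$ consist of the other rows. Let $v$ be a unit bottom eigenvector of $ZZ^\dagger$, with eigenvalue $\lambda'$. Put $\lambda=\lambda_{N_R}<\lambda'$, $x=Zy^\dagger$ and $\xi=v^\dagger x$. The eigenvalue equation gives
$$\varrho:=\|y\|^2-\lambda=x^\dagger(ZZ^\dagger-\lambda)^{-1}x\ge\frac{|\xi|^2}{\lambda'-\lambda}.$$
Hence $\|(ZZ^\dagger-\lambda)^{-1}x\|^2\le\varrho/(\lambda'-\lambda)\le\varrho^2/|\xi|^2$. The bottom eigenvector of $YY^\dagger$ is proportional to $(1,-(ZZ^\dagger-\lambda)^{-1}x)$, so
$$P_{ii}\ge(1+\varrho^2/|\xi|^2)^{-1}.$$
Apply (1) to the last $n$ columns of $Y$, and Chebyshev's inequality to $\|y\|^2$. With probability at least $0.9$, we get $\lambda\ge n-C\sqrt n\ge n/2$ and $\varrho\le C(a+\sqrt n)$. Given $Z$, the variable $\xi$ is complex Gaussian with variance $\lambda'$, so $|\xi|^2\ge\lambda'/10$ with probability at least $0.9$. The second bound in (22) follows. ∎

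### F. Proof of Proposition 1

Here $M=1$. Let $\delta_*=\omega_r\delta_r+\omega_t\delta_t$, and assume by symmetry that $\omega_r\delta_r\ge\omega_t\delta_t$. Let $t$ be a large absolute constant, chosen below.

Suppose first that $m\le t^3$. At $\theta=0$, the variables $\mathcal P_r'$ and $\mathcal P_t'$ are independent, and $\mathcal P_r'$ has law $\mathrm{Beta}(m,1)$. The variance is thus at least $c\,\omega_r^2\ge c\,\delta_*^2/4$. By continuity, a small $\theta>0$ works.

Now suppose $m>t^3$, so that $t\delta_r\le1$. Take $\theta^2=\gamma(1+td^{-1/3})$. Put
$$x=\frac{\theta^2-\gamma}{\gamma+m}\in\Big[\frac{t\delta_r}2,\ t\delta_r\Big].$$
Then $x/(1+x)\le1-\psi(\theta^2)\le2x$, so $t\delta_r/4\le1-\psi(\theta^2)\le2t\delta_r$. The corresponding Tx quantity is at most $2t\delta_t$.

Define the row vectors $\alpha=(e_1^T\tilde{\mathbf u}_1,e_1^T\tilde{\mathbf u}_2)$ and $\beta=(e_1^T\tilde{\mathbf v}_1,e_1^T\tilde{\mathbf v}_2)$. With probability at least $1/2$, the variables $L$ of both modes are bounded by a constant independent of $t$. On this event, (19) and (20) give
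$$\big||\alpha_1|^2-1+\psi(\theta^2)\big|\le C\delta_r,\qquad|\alpha_2|^2\le C\delta_r,$$
and likewise for $\beta$, with $C$ independent of $t$. Let $X=\omega_r\alpha^\dagger\alpha+\omega_t\beta^\dagger\beta$. Fixing $t$ large enough, we obtain
$$X_{11}-X_{22}\ge\delta_*,\qquad\|\alpha\|^2\le C\delta_r,\qquad\|\beta\|^2\le C\delta_t.\tag{23}$$

On the same event, $a_1\le(\theta+L)^2\le\gamma(1+Cd^{-1/3})$. For real $z\ge\lambda_++C'\eta_*$, with $C'$ large, (5) then gives $w-a_1\ge(w-\gamma)/2$. Hence $\|F_0^{-1}\|\le C/\sqrt{\kappa w}$ by (10). Lemma 3 applies at such $z$, so (13) holds, $F$ is invertible, and $z$ is not an eigenvalue of $YY^\dagger$. With Lemma 2, both $\lambda_1$ and $\lambda_2$ are within $C\eta_*$ of $\lambda_+$. Therefore
$$\theta\,(\sqrt{\lambda_1}-\sqrt{\lambda_2})\,\|\alpha\|\|\beta\|\le C\sqrt\gamma\cdot\frac{\eta_*}{\sqrt N}\cdot\frac{d^{1/6}}{\sqrt\gamma}\le C.\tag{24}$$

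Pure noise can be generated with independent Haar matrices of singular vectors, independent of the singular values. The signal multiplies this law by the density $\exp(2\theta\Re Y_{11}-\theta^2)$. Let $U\in\mathrm U(2)$ act simultaneously on $(\tilde{\mathbf u}_1,\tilde{\mathbf u}_2)$ and $(\tilde{\mathbf v}_1,\tilde{\mathbf v}_2)$. Condition on the singular values and on the orbit of this action. With $v=Ue_1$, along the orbit we have
$$Y_{11}=(\sqrt{\lambda_1}-\sqrt{\lambda_2})(\alpha v)(\beta v)^*+\text{const},\qquad\omega_r\mathcal P_r'+\omega_t\mathcal P_t'=\omega_r+\omega_t-v^\dagger Xv.$$

The eigenvalues of $X$ and the left side of (24) are constant on each orbit. So, on a set of orbits of probability at least $1/2$, the eigenvalues of $X$ differ by at least $\delta_*$, and the conditional density of $U$ relative to Haar measure is at least $c$. Under Haar measure, $v^\dagger Xv$ is uniform between the two eigenvalues of $X$. The conditional variance on these orbits is therefore at least $c\,\delta_*^2/12$. Averaging proves the proposition. ∎

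### G. Proof of Theorem 3

Put $\varphi_x(\lambda)=\varphi(\frac N\gamma[\frac\lambda x-1])$ and $\phi=\varphi_{\lambda_+}$. Then $\mathcal Q=\int\varphi_{\lambda_{M+1}}\mathrm d\Omega$.

By Lemma 2, $\varphi_{\lambda_{M+1}}$ and $\phi$ agree outside $[\lambda_+-\rho,\lambda_++\rho]$. Inside, they differ by at most $CLd^{-2/3}$. This is trivial if $L\ge d^{2/3}$, and otherwise follows from $|\partial_x\varphi_x|\le C/\gamma$ for $x\ge N$. By (18), the interval has $\Omega$-mass $\lesssim\mu\sqrt{d/m}$. Hence
$$\Big|\mathcal Q-\int\phi\,\mathrm d\Omega\Big|\lesssim\frac\mu{\sqrt m}.\tag{25}$$

Let $\mathcal R'=[\lambda_+,\lambda_++2\gamma]+j[-\rho,\rho]$. At its nonreal points, Lemma 3 with $r=\eta/20$ gives $\|E\|\lesssim\sqrt N(\rho/\eta)^6$. Since $\sqrt N\le2\gamma$, we have $1+\|E\|\|F^{-1}\|\lesssim(\rho/\eta)^7$. Also $|w-a|\ge\max\{\eta,a-|w|\}$, so $\gamma+a\lesssim(\rho/\eta)|w-a|$. Estimating $\Lambda$ as in (15), we obtain from (12)
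$$|G-G_0|\lesssim\Big(\frac\rho\eta\Big)^{15}\frac\mu{\gamma\sqrt m}\qquad\text{on }\mathcal R'.$$

Use the almost-analytic (Helffer–Sjöstrand) extension $\tilde\phi(x+jy)=\sum_{l=0}^{15}\phi^{(l)}(x)(jy)^l/l!$. It equals $1$ on $\mathcal O$ and $0$ on the right side of $\mathcal R'$. On $\mathcal R'$ it satisfies $|\tilde\phi|\lesssim1$ and $|\bar\partial\tilde\phi|\le C\eta^{15}/\gamma^{16}$. The Cauchy–Pompeiu formula on $\mathcal O\cup\mathcal R'$ and the second bound in (17) give
$$\Big|\int\phi\,\mathrm d(\Omega-\Omega_0)\Big|\le\int_{\partial(\mathcal O\cup\mathcal R')}|\tilde\phi||G-G_0||\mathrm dz|+\int_{\mathcal R'}|\bar\partial\tilde\phi||G-G_0|\,\mathrm d^2z\lesssim\frac\mu{\sqrt m}.\tag{26}$$

By the description of $\Omega_0$, we have $\int\phi\,\mathrm d\Omega_0=g^\dagger f(AA^\dagger)g$, where $f=1$ on $[0,\gamma]$ and
$$f(a)=\psi(a)+(1-\psi(a))\,\phi(N+a+\gamma^2/a),\qquad a>\gamma.$$
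This function is nonincreasing and differs from $\psi$ only on $[\gamma,5\gamma]$. There $\psi\ge1/25$ and $1-\psi\le8\gamma/(a+m)$, while $|\phi'|\le C/\gamma$. So $\psi\le f\le25\psi$, and $f$ satisfies (8) with a constant in place of $2$.

Let $\bar\mu_f=g^\dagger f(\Sigma^2)g\in[\bar\mu,25\bar\mu]$. By (20), (25) and (26),
$$\|\mathcal Q-\bar\mu_f\|_{L^p}\le C\bar\mu/\sqrt m.\tag{27}$$
Since $\mathbb E\mathcal Q\ge\mathbb E\mathcal P\ge c\bar\mu$, the NSD bounds and the comparison of means follow.

Finally, fix the scene and let $\sigma_w\to0$. Then $\tilde s_M/\tilde s_{M+1}\to\infty$ in probability, so all the added weights vanish with probability tending to one. Hence $\mathcal Q/\sigma_w^2$ has the scaled chi-square limit of [4], with $m$ complex degrees of freedom. By (27) it is bounded in every $L^p$. Its moments therefore converge, and its NSD tends to $m^{-1/2}$. ∎
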